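\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{environ}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{fact}[thrm]{Fact}
\newtheorem{corollary}[thrm]{Corollary}

\NewEnviron{cproblem}[1]{%
\begin{center}\fbox{\parbox{4.6in}{%
{\centering\scshape #1\par}\parskip=1ex \BODY}}\end{center}}

\newcommand{\shap}{\phi^{\mathrm{Sh}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\MGSS}{\textsc{Max-Shapley-Group}\xspace}
\newcommand{\DKS}{\textsc{Densest-$k$-Subgraph}\xspace}

\begin{document}

\title{A Short Reduction from Densest-$k$-Subgraph to\\ Maximizing Influence-based Group Shapley Centrality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \MGSS problem asks for a bounded number of seed users in a social network whose Group Shapley value, with respect to the spread of influence, is as large as possible. Becker, D'Angelo, and Gilbert proved that a polynomial-time $\alpha$-approximation for this problem in the Independent Cascade model yields a polynomial-time $\alpha/8$-approximation for \DKS. Their proof brings a solution into a normal form through an exchange process and a case analysis.

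We give a short, self-contained proof that needs no normal form. It uses their gadget with different sizes, and it consists of a pigeonhole argument and the estimate of one sum. The same proof improves $\alpha/8$ to $(1-\epsilon)\alpha$ for every fixed $\epsilon\in(0,1)$.
\end{abstract}

\section{INTRODUCTION}
How useful a group of users is for spreading information depends on who else is spreading it. A group that reaches many people adds little if those people would have been reached anyway. The Shapley value accounts for this by averaging the gain in influence over a random set of users who are already active.

Chen and Teng~\cite{CT17} used this average as a centrality index for single nodes. Becker, D'Angelo, and Gilbert~\cite{BDG20} extended it to sets of nodes, under the name \emph{Influence-based Group Shapley} (IGS) centrality, and introduced the problem \MGSS of maximizing it under a cardinality constraint. Their main theorem~\cite[Theorem~11]{BDG20} says that, in the Independent Cascade model, an $\alpha$-approximation algorithm for \MGSS gives an $\alpha/8$-approximation algorithm for \DKS. Here and below, approximation algorithms run in polynomial time.

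Their reduction replaces each vertex of a graph with $m$ edges by a block of $t=6m$ nodes and allows $kt$ seeds. The intended solutions are unions of $k$ blocks, and the difficulty is that an algorithm may spread its seeds over many partially filled blocks. Most of their proof is spent on moving seeds until every block is full or empty, while checking that the contribution of the edges does not drop.

\paragraph{Our contribution.}
We prove the theorem without moving any seed. A set of $kt$ seeds misses at least $t/(k+1)$ nodes in all but at most $k$ blocks. If $t$ is of order $mk$ rather than $m$, so many nodes are missing that all edges incident to such blocks are together worth less than one edge between two full blocks. We can therefore ignore these blocks and output the others.

This observation replaces the exchange process and the case analysis of~\cite[Lemmas~15 and~16]{BDG20}. Our estimate holds for every graph and every feasible seed set, so the reduction to connected graphs and the removal of seeds outside the blocks are not needed either. The resulting ratio is $(1-\epsilon)\alpha$ for any fixed $\epsilon\in(0,1)$, see Theorem~\ref{thm:main}. The price is that the blocks are larger by a factor of order $k/\epsilon$. The proof starts from the definition of IGS centrality and relies on no outside result.

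\section{RELATED WORK}
Influence maximization was cast as a discrete optimization problem by Kempe et al.~\cite{KKT15}, and reverse reachable sets are due to Borgs et al.~\cite{BBCL14}. Chen and Teng~\cite{CT17} expressed the Shapley centrality of a node in terms of these sets. For the Group Shapley and Group Banzhaf values of general games, see Marichal et al.~\cite{MKF07}.

The closest work is that of Becker et al.~\cite{BDG20}, which contains the only earlier proof of the theorem that we know of. Two of our ingredients are theirs: the shape of the gadget, and the formula of Lemma~\ref{lem:formula} with its proof by random orders (a special case of~\cite[Lemma~4]{BDG20}). They also give a randomized $(\frac{1-1/e}{k}-\epsilon)$-approximation algorithm for budget $k$, which we do not revisit. Decoding a solution by keeping its most occupied blocks is a common device in reductions; a recent example is~\cite[Lemma~1]{Ras26}. What we add is the choice of sizes and the direct estimate that make this device suffice here.

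The consequences drawn in~\cite{BDG20} rest on conditional lower bounds for \DKS. Raghavendra and Steurer~\cite{RS10} exclude constant ratios under the Unique Games with Small Set Expansion conjecture. For graphs on $n$ vertices, Manurangsi~\cite{Man17} excluded the ratio $n^{-1/(\log\log n)^c}$, for some constant $c$, under the Exponential Time Hypothesis (ETH), and all ratios $n^{-o(1)}$ under Gap-ETH. The 2026 revision of that paper~\cite{Man26} reports that both hypotheses have since been refuted, and gives a bound under a weaker one, Almost-ETH. The reduction to \MGSS is unconditional and is not affected by this. We transfer the revised bound in Corollary~\ref{cor:hardness}.

\section{PRELIMINARIES}
This section fixes the notation and derives the one formula that we need. Logarithms are to base $2$.

\subsection{Influence Maximization}
A \emph{network} is a directed graph on a set $W$ of $N$ nodes with a probability on each arc. In the \emph{Independent Cascade} (IC) model, a set $P\subseteq W$ of seeds is active at the start. Each node that becomes active has one independent attempt to activate each out-neighbor, which succeeds with the probability of the arc. The expected number of nodes that are active in the end is denoted by $\sigma(P)$.

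We only need networks in which all probabilities are $1$. The \emph{reverse reachable (RR) set} $R_x$ of a node $x$ then consists of all nodes with a directed path to $x$, including $x$ itself, and $\sigma(P)$ is the number of nodes $x$ with $R_x\cap P\neq\emptyset$.

\subsection{The Group Shapley Centrality}
The IGS centrality of a set $S\subseteq W$ is
\begin{equation}\label{eq:def}
\shap(S):=\sum_{P\subseteq W\setminus S}\frac{|P|!\,(N-|S|-|P|)!}{(N-|S|+1)!}\,\bigl(\sigma(P\cup S)-\sigma(P)\bigr).
\end{equation}
\begin{cproblem}{\MGSS}
Input: A network with node set $W$ and an integer budget $b$.

Find: A set $S\subseteq W$ of at most $b$ nodes with largest $\shap(S)$.
\end{cproblem}

\begin{lemma}[IGS centrality via RR sets]\label{lem:formula}
If all arc probabilities are $1$, then for every $S\subseteq W$,
\[
\shap(S)=\sum_{x\in W}c_S(x),\qquad\text{where}\quad c_S(x):=\frac{\ones_{R_x\cap S\neq\emptyset}}{|R_x\setminus S|+1}.
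\]
\end{lemma}
\begin{proof}
Put the nodes of $W\setminus S$ and one extra marker in a uniformly random order. The coefficient of $P$ in~\eqref{eq:def} is the probability that $P$ is the set of nodes before the marker. Hence $\shap(S)$ is the expected number of nodes $x$ such that $R_x$ meets $S$ and the marker precedes all of $R_x\setminus S$. The marker does so with probability $1/(|R_x\setminus S|+1)$.
\end{proof}
We call $c_S(x)$ the \emph{contribution} of $x$.

\section{HARDNESS OF APPROXIMATION}
We now prove the main theorem. The case $q=1$ gives the ratio $\alpha/2$ and thus already implies~\cite[Theorem~11]{BDG20}. Taking $q\ge1/\epsilon$ gives $(1-\epsilon)\alpha$.

\begin{thrm}\label{thm:main}
Let $\alpha\in(0,1]$ and fix an integer $q\ge1$. An $\alpha$-approximation algorithm for \MGSS in the IC model yields a $\frac{q}{q+1}\alpha$-approximation algorithm for \DKS.
\end{thrm}

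For a simple undirected graph $G=(V,E)$ and $T\subseteq V$, let $E[T]$ be the set of edges with both endpoints in $T$.
\begin{cproblem}{\DKS}
Input: A simple undirected graph $G=(V,E)$ and an integer $k$.

Find: A set $T\subseteq V$ of at most $k$ vertices with largest $|E[T]|$.
\end{cproblem}

\paragraph{The reduction.}
Let $G$ have $n$ vertices and $m$ edges. We assume $m\ge1$ and $2\le k<n$, as the instance is trivial otherwise. Put
\[
t:=2q(m+1)(k+1).
\]
The network has a \emph{block} $B_v$ of $t$ nodes for each vertex $v$ and a set $C_e$ of $t^2$ nodes for each edge $e$, all pairwise disjoint. Whenever $v$ is an endpoint of $e$, every node of $B_v$ has an arc of probability $1$ to every node of $C_e$. The budget is $kt$. This instance can be built in polynomial time, and its RR sets are
\[
R_x=\{x\}\quad\text{for }x\in B_v,\qquad\qquad
R_x=\{x\}\cup B_u\cup B_v\quad\text{for }x\in C_{\{u,v\}}.
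\]

\paragraph{Nearly Full Blocks.}
From a seed set $S$ we read off the vertices whose blocks are nearly full:
\[
T_S:=\Bigl\{v\in V:\ |B_v\setminus S|<\frac{t}{k+1}\Bigr\}.
\]
Let $T^*$ be an optimal solution of the \DKS instance, and let $S^*$ be an optimal seed set.

\begin{lemma}\label{lem:bounds}
Let $S$ be any set of at most $kt$ nodes. Then
\begin{enumerate}
\item[(1)] $\shap(S^*)\ge\frac{t^2}{2}\,|E[T^*]|$,
\item[(2)] $|T_S|\le k$, and
\item[(3)] $\shap(S)\le\frac{t^2}{2}\bigl(|E[T_S]|+\frac1q\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For~(1), take as seeds the at most $kt$ nodes of $\bigcup_{v\in T^*}B_v$. If $e\in E[T^*]$, then each of the $t^2$ nodes $x\in C_e$ is the only non-seed in $R_x$, and so contributes $1/2$.

For~(2), the blocks of $k+1$ vertices of $T_S$ would contain more than $(k+1)\bigl(t-\frac{t}{k+1}\bigr)=kt$ nodes of $S$.

For~(3), each node in $S$ contributes at most $1$, and each block node outside $S$ contributes $0$. Any other node $x$ lies in $C_e\setminus S$ for some edge $e$. It contributes at most $1/2$, because $x\in R_x\setminus S$. If $e$ has an endpoint $v\notin T_S$, then $x$ contributes at most $(k+1)/t$, because $|R_x\setminus S|\ge|B_v\setminus S|\ge t/(k+1)$. Summing over all nodes gives
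\[
\shap(S)\ \le\ kt+\frac{t^2}{2}\,|E[T_S]|+mt^2\cdot\frac{k+1}{t}
\ \le\ \frac{t^2}{2}\,|E[T_S]|+(m+1)(k+1)\,t.
\]
The last term equals $t^2/(2q)$ by the choice of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the given algorithm on the network to obtain a set $S$ with $|S|\le kt$ and $\shap(S)\ge\alpha\,\shap(S^*)$. Output $T:=T_S$ if this set induces an edge, and otherwise let $T$ be the two endpoints of any edge. Then $|T|\le k$ by Lemma~\ref{lem:bounds}~(2) and $k\ge2$. Since $|E[T]|\ge\max\{|E[T_S]|,1\}$, parts~(1) and~(3) give
\[
\alpha\,|E[T^*]|\ \le\ \frac{2}{t^2}\,\shap(S)\ \le\ |E[T_S]|+\frac1q\ \le\ \frac{q+1}{q}\,|E[T]|.\qedhere
\]
\end{proof}

\paragraph{Consequences.}
The reduction is deterministic, calls the algorithm once, and does not use the value of $\alpha$. It therefore preserves the success probability of a randomized algorithm, and $\alpha$ may depend on the number $N$ of nodes. For $q=1$, the bounds $m+1\le n^2/2$ and $k+1\le n$ give $t\le n^3$, so that
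\begin{equation}\label{eq:size}
n\ \le\ N=nt+mt^2\ \le\ n^8.
\end{equation}
We combine this with the following result. \emph{Almost-ETH} is the hypothesis that, for every constant $\gamma>0$, no deterministic algorithm decides 3SAT on $\nu$ variables in time $O(2^{\nu^{1-\gamma}})$.

\begin{fact}[{\cite[Theorem~1]{Man26}}]\label{fact:dks}
Assume Almost-ETH and fix $\delta\in(0,1)$. No deterministic polynomial-time algorithm, given a graph on $n$ vertices and $k\le n$, distinguishes the case that there is a $k$-clique from the case that every $k$ vertices induce at most $2^{-(\log n)^{1-\delta}}\binom k2$ edges.
\end{fact}

\begin{corollary}\label{cor:hardness}
The following hold for \MGSS in the IC model.
\begin{enumerate}
\item[(1)] An $N^{-o(1)}$-approximation algorithm yields an $n^{-o(1)}$-approximation algorithm for \DKS.
\item[(2)] Under Almost-ETH, there is no deterministic $2^{-(\log N)^{1-\epsilon}}$-approximation algorithm for any fixed $\epsilon\in(0,1)$.
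\end{enumerate}
\end{corollary}
\begin{proof}
Use the reduction with $q=1$ and apply~\eqref{eq:size}. A ratio $N^{-o(1)}$ turns into $\frac12N^{-o(1)}=n^{-o(1)}$, which proves the first claim. The ratio in the second claim turns into at least $2^{-1-(8\log n)^{1-\epsilon}}$. For large $n$ this exceeds $2^{-(\log n)^{1-\epsilon/2}}$, so the number of edges found would distinguish the two cases of Fact~\ref{fact:dks} with $\delta=\epsilon/2$.
\end{proof}
The first claim is the unconditional implication behind the Gap-ETH statement of~\cite{BDG20}.

\paragraph{The Group Banzhaf Value.}
Becker et al.\ suggest adapting their work to the Group Banzhaf value, which gives all sets $P$ in~\eqref{eq:def} the same coefficient $2^{-(N-|S|)}$. Now $P$ is a uniformly random subset of $W\setminus S$, so the contribution of $x$ becomes $\ones_{R_x\cap S\neq\emptyset}\cdot2^{-|R_x\setminus S|}$. We have $2^{-r}\le1/(r+1)$ for all integers $r\ge0$, with equality at $r=1$. The equality preserves part~(1) of Lemma~\ref{lem:bounds} and the inequality preserves part~(3). Hence Theorem~\ref{thm:main} also holds for maximizing the Group Banzhaf value in the IC model.

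\section{CONCLUSION AND FUTURE WORK}
With blocks of size of order $mk$, a dense subgraph can be read off directly from any good seed set in the gadget of Becker et al. This shortens the proof of their hardness theorem and reduces the loss in the ratio from a factor of $8$ to a factor arbitrarily close to $1$.

The argument suggests two questions. First, it relies on nodes with many incoming arcs of probability $1$, which the Linear Threshold model of~\cite{KKT15} does not allow. Is there an equally short reduction in that model? Second, does a reduction exist in the opposite direction, so that algorithms for \DKS could be used to find groups of large IGS centrality?

\end{document}
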